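\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\title{Learning with the Weighted Trace-norm:\\ the Marginals Are Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted trace-norm, with or without smoothing, sees the sampling distribution only through its row and column marginals. We ask whether the marginals carry enough information to choose the weights, and show that they do not. For every sampling distribution we determine, up to universal constants, the smallest excess error $\Psi$ that can be guaranteed against bounded rank-$r$ matrices under Lipschitz losses. At fixed rank, the standard and smoothed weightings have worst-case error of order $\Psi^{1/2}$. The best rule based on the marginals has worst-case error of order $\Psi^{2/3}$, however the regularization is tuned. We then give an explicit weighting, computed from the sample alone, that attains order $\Psi$ on every distribution.
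\end{abstract}

\section{Introduction}

Trace-norm regularization can perform poorly when some rows and columns of a matrix are observed much more often than others. The usual remedy, due to Salakhutdinov and Srebro~\citep{SS10}, is to weight each row and column by its marginal probability. Foygel, Salakhutdinov, Shamir and Srebro~\citep{FSSS} found that this remedy can fail when the row and column indexes are dependent, and repaired it by mixing the marginals with the uniform distribution. With $s$ samples from an $n\times n$ matrix, their smoothed weighting competes with bounded rank-$r$ matrices up to error $O(\sqrt{rn\log(n)/s})$, under any sampling distribution.

This rate is nearly optimal for uniform sampling. Weighting, however, is meant for distributions that are far from uniform, and these can be much easier to learn. If the marginals follow a summable power law, learning is possible however large $n$ is. So the guarantee does not tell us whether the weights are good ones for the distribution at hand. Moreover, the difficulty identified in~\citep{FSSS} comes from dependence between rows and columns, yet the correction still uses only the marginals. Can any function of the marginals give the right weights? If not, what are the right weights?

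To our knowledge these questions have not been addressed. Other analyses of marginal weights and of related norms~\citep{NW,FSS12,CZ,LA} give rates in terms of the dimensions. Chen et al.~\citep{CBSW} choose weights for noiseless recovery in relation to the leverage scores of the target. Two works are closer to ours. Chen and Bayati~\citep{CB} propose entrywise weights that depend on the joint distribution, and report gains over marginal weights in experiments. Their guarantee is an upper bound that degrades with the smallest entry probability. Xi, Yu and Chen~\citep{XYC} bound the error at an entry from below in terms of the smaller of its row and column sample sizes. They match this bound, up to logarithmic factors, for certain known monotone distributions. The same quantity will reappear in our weights.

In this paper we answer both questions. We first give a formula for a rate $\Psi$, depending on the distribution, the rank and the sample size, that no learner can beat by more than a constant factor (Theorem~\ref{thm:lower}). We then show that the best worst-case error of a marginal weighting is of order $\Psi^{2/3}$, and that smoothing achieves only $\Psi^{1/2}$ (Theorems~\ref{thm:margup} and~\ref{thm:marglow}). Finally, we show that the marginals of a \emph{tilted} distribution attain order $\Psi$, even when they are computed from the training sample (Theorems~\ref{thm:tilt} and~\ref{thm:emp}). If no entry is observed twice, the rule is simple. An observation in a row with $d_i$ observations and a column with $d_j$ observations is counted as
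\begin{equation}\label{eq:simple}
\min\Big\{1,\ \sqrt{r/\min(d_i,d_j)}\Big\}
\end{equation}
of an observation, and the weights are the normalized row and column totals. Our bounds contain no logarithmic factors. As a by-product, we remove the logarithm from the guarantees of~\citep{FSSS} for bounded losses.

\paragraph{Setup and Notation.}
We observe $s$ i.i.d.\ pairs $(e_t,y_t)$, where the entry $e_t\in[n]\times[m]$ has distribution $p$, $y_t$ is a label, and $n\ge m$. Labels may be random given the entry; a fixed target matrix is a special case. We regard rows $i$ and columns $j$ as the vertices $v$ of a bipartite graph, and entries $e=ij$ as its edges. Thus $p_v=\sum_{e\ni v}p_e$ is a row or column marginal. We write $N_e$ for the number of observations of $e$, and put $\lambda_e=sp_e$ and $\lambda_v=sp_v$. The loss $\ell(x,y)$ is $1$-Lipschitz in $x\in[-1,1]$. The expected and empirical losses of a matrix $X$ are $L(X)$ and $\hat L(X)$. The letters $c,C$ denote positive universal constants.

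A \emph{weighting} is a vector $w=(w_v)\ge0$ with $\sum_iw_i\le1$ and $\sum_jw_j\le1$. It defines
\[
\|X\|_w=\big\|\mathrm{diag}(w_i)^{1/2}\,X\,\mathrm{diag}(w_j)^{1/2}\big\|_{\rm tr},\qquad
\W_r[w]=\{X:\|X\|_w\le\sqrt r\}.
\]
By the singular value decomposition, on the rows and columns of positive weight any $X\in\W_r[w]$ can be written as
\begin{equation}\label{eq:factor}
X_{ij}=\sqrt r\,\langle x_i,x_j\rangle,\qquad \textstyle\sum_iw_i\|x_i\|^2\le1,\quad\sum_jw_j\|x_j\|^2\le1 .
\end{equation}
For an integer $r\ge1$, let $\M_r$ be the set of matrices of rank at most $r$ with entries in $[-1,1]$. Then $\M_r\subset\W_r[w]$ for every $w$. We study the estimator and excess error
\[
\hat X[w]\in\arg\min\{\hat L(X):X\in\W_r[w],\ |X|_\infty\le1\},\qquad
\Ex(X)=L(X)-\inf_{X'\in\M_r}L(X').
\]
For a convex loss, computing $\hat X[w]$ is a convex problem.

\section{Learning with an Arbitrary Weighting}

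To compare weightings we need a guarantee that applies to all of them, and a benchmark to measure it against. As in~\citep{SrSh,FSSS}, the guarantee comes from the Rademacher complexity
\[
\Rad(\mathcal X)=\E\sup_{X\in\mathcal X}\frac1s\sum_{t=1}^s\sigma_tX_{e_t},
\]
where the expectation is over the sample and over independent uniform signs $\sigma_t$. Subtracting $\ell(0,y)$ from the loss changes neither $\hat X[w]$ nor $\Ex$, so in upper bounds we assume $\ell(0,y)=0$. Let $\Delta(\mathcal X)=\sup_{X\in\mathcal X}|L(X)-\hat L(X)|$. For a fixed class $\mathcal X\subset[-1,1]^{n\times m}$ containing $0$, symmetrization and contraction~\citep{LT} give $\E\Delta(\mathcal X)\le4\Rad(\mathcal X)$. An empirical minimizer over any class $\mathcal X\supset\M_r$ has excess error at most $2\Delta(\mathcal X)$.

\subsection{Guarantee for any weights}

Let $T$ be a set of entries whose endpoints all have positive weight, and define
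\[
V(w,T)=\max_v\sum_{v':\,vv'\in T}\frac{p_{vv'}}{w_vw_{v'}},\qquad
B_r(w,T)=\sqrt{\frac{rV(w,T)}s}+\sum_{e\notin T}\min\Big\{p_e,\sqrt{\frac{p_e}s}\Big\}.
\]
The first term of $B_r$ is the cost of learning the entries of $T$ through the norm. The second is the cost of learning the other entries one at a time. Let $\W_r[w,T]$ be the set of matrices that agree on $T$ with some member of $\W_r[w]$.

\begin{theorem}\label{thm:rad}
Fix any $p$, $s$, $w$ and $T$ as above, and any real $r\ge1$. For each entry let $\phi_e:\mathbb R\to[-1,1]$ be $1$-Lipschitz with $\phi_e(0)=0$. Then
\[
\Rad\big(\{(\phi_e(X_e))_e:X\in\W_r[w,T]\}\big)\le C\,B_r(w,T).
\]
In particular, taking $\phi_e$ to be clipping to $[-1,1]$, we have $\E\,\Ex(\hat X[w])\le C\,B_r(w,T)$.
\end{theorem}

The proof is in Appendix~\ref{app:rad}. The quantity $V$ is the variance parameter in the matrix Bernstein argument of~\citep{FSSS}, and the use of boundedness to treat some entries separately goes back to~\citep{SSS}. That argument loses a factor $\sqrt{\log n}$, which we cannot afford, since $n$ may be arbitrarily large compared with $s$. Sharper spectral bounds avoid this factor under conditions on the distribution and the sample size~\citep{LW}. We need no such conditions, because we use the bound on the entries and do not pass through the spectral norm.

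Theorem~\ref{thm:rad} also applies in the original setting of~\citep{FSSS}. They asked whether empirical weights allow the logarithm to be removed under i.i.d.\ sampling. For bounded losses the answer is yes, and the true weights allow it too. Let $\tilde p$ and $\check p$ be the averages of the uniform weighting with the true and the empirical marginals, respectively.

\begin{corollary}\label{cor:log}
Let the labels be the entries of a fixed matrix $Y$, let the loss be $l$-Lipschitz with values in $[0,b]$, and let $r\ge1$. Any empirical minimizer over $\W_r[\tilde p]$ or over $\W_r[\check p]$ has expected loss at most $\inf_{\W_r[\tilde p]}L+C(l+b)\sqrt{rn/s}$. Any empirical minimizer over $\W_r[p]$ has expected loss at most $\inf_{\W_r[p]}L+C(l+b)\sqrt[3]{rn/s}$.
\end{corollary}

\subsection{The best rate for a given distribution}

For $x\ge0$ and $\theta\ge1$ let
\[
f(x,\theta)=\frac{x}{\sqrt{\max(x,\theta)}}=\sqrt{x\cdot\min(x/\theta,1)} .
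\]
For each vertex and each entry define
\begin{equation}\label{eq:def}
\theta_v=\min\Big\{\theta\ge1:\sum_{e\ni v}\min(\lambda_e/\theta,1)\le r\Big\},\qquad
\kappa_{ij}=f\big(\lambda_{ij},\min(\theta_i,\theta_j)\big).
\end{equation}
One can read $\theta_v$ as the number of samples available for each of the $r$ parameters of $v$, when no single entry may use more than one parameter. Our benchmark is
\[
\Psi=\Psi_r(p,s)=K/s,\qquad\text{where } K=\textstyle\sum_e\kappa_e .
\]
For uniform sampling of an $n\times n$ matrix with $r\le n$, we get $\Psi=\min\{1,\sqrt{rn/s}\}$. For uniform sampling of the diagonal, we get $\Psi=\min\{1,\sqrt{n/s}\}$ for every $r$. At fixed rank, $\Psi$ is comparable to the simpler quantity
\[
\Phi_r=\sum_vq_v,\qquad q_v=\min\big\{p_v,\sqrt{rp_v/s}\big\},
\]
as the next lemma shows. For example, if the $k$th largest marginal is $O(k^{-\gamma})$ with $1<\gamma<2$, then $\Psi=O(s^{1/\gamma-1})$ regardless of $n$.

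Put $\kappa_v=\sum_{e\ni v}\kappa_e$ and $A_v=\sum_{e\ni v}f(\lambda_e,\theta_v)$. We will also use
\begin{gather*}
T^*=\{ij:\ \theta_i>1,\ \theta_j>1,\ 0<\lambda_{ij}\le\min(\theta_i,\theta_j)\},\\
u_v=\max\Big\{r\sqrt{\theta_v},\ \sum_{v':\,vv'\in T^*}\frac{\lambda_{vv'}}{\sqrt{\theta_{v'}}}\Big\}\ \text{ if $v$ meets $T^*$},\qquad u_v=0\ \text{ otherwise}.
\end{gather*}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $A_v\le\kappa_v$ and $K\le\sum_vA_v\le2K$. If $\theta_v>1$, then $\sum_{e\ni v}\min(\lambda_e,\theta_v)=r\theta_v$ and $A_v\ge r\sqrt{\theta_v}$.
\item[(b)] $\frac12\Phi_1\le\Psi\le\Phi_r\le\sqrt r\,\Phi_1$, and $\sqrt s\le K\le s$.
\item[(c)] $u_v\le\kappa_v$, so $u/K$ is a weighting. Each of the two terms of $B_r(u/K,T^*)$ is at most $\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claims hold because $\kappa_{ij}=\max\{f(\lambda_{ij},\theta_i),f(\lambda_{ij},\theta_j)\}$. If $\theta_v>1$, the constraint in~\eqref{eq:def} is tight by continuity. Now use $f(x,\theta)\ge\min(x,\theta)/\sqrt\theta$.

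(b) The bound $f(x,\theta)\le x$ and Cauchy--Schwarz give $K\le s$ and $A_v\le\min\{\lambda_v,\sqrt{r\lambda_v}\}$. Since $\theta_v\le\max(1,\lambda_v)$, we also have $A_v\ge\min\{\lambda_v,\sqrt{\lambda_v}\}\ge\lambda_v/\sqrt s$. Sum over $v$ and use (a).

(c) For $vv'\in T^*$ we have $\lambda_{vv'}/\sqrt{\theta_{v'}}\le\kappa_{vv'}$. Together with (a), this gives $u_v\le\kappa_v$. Next,
\[
\sum_{v':\,vv'\in T^*}\frac{\lambda_{vv'}}{u_vu_{v'}}\le\frac1{ru_v}\sum_{v':\,vv'\in T^*}\frac{\lambda_{vv'}}{\sqrt{\theta_{v'}}}\le\frac1r,
\]
so $V(u/K,T^*)\le K^2/(rs)$. Finally, every $e\notin T^*$ has $\kappa_e=\min\{\lambda_e,\sqrt{\lambda_e}\}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\ell(x,y)=|x-y|$, and fix any $p$, $r$ and $s$. For every learner, even one that knows $p$ and may output any matrix $\hat X$, there is a distribution of labels in $\{\pm1\}$ for which $\E\,\Ex(\hat X)\ge c\,\Psi$.
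\end{theorem}

\begin{proof}
The argument is symmetric in rows and columns, so by Lemma~\ref{lem:basic}(a) we may assume $\sum_iA_i\ge K/2$. Give each column an independent uniform color $g(j)\in[r]$. This divides each row into $r$ cells, with masses $\Lambda_{ig}=\sum_{j:g(j)=g}\lambda_{ij}$.

Fix an entry with $\lambda_{ij}>0$. By~\eqref{eq:def}, at most $r-1$ other entries of row $i$ have $\lambda_e\ge\theta_i$, and the remaining ones have total mass at most $r\theta_i$. With probability at least $(1-1/r)^{r-1}\ge1/3$, none of the former has color $g(j)$. Independently, by Markov's inequality, with probability at least $1/2$ the latter put mass at most $2\theta_i$ on that color. When both events occur, $\max(1,\Lambda_{ig(j)})\le3\max(\lambda_{ij},\theta_i)$. Hence
\[
\E\sum_{i,g}f(\Lambda_{ig},1)=\E\sum_{i,j}\frac{\lambda_{ij}}{\sqrt{\max(1,\Lambda_{ig(j)})}}\ge\frac1{6\sqrt3}\sum_iA_i\ge\frac K{21}.
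\]
Fix a coloring for which the sum is at least $K/21$.

We now use Assouad's method. For $\omega\in\{\pm1\}^{n\times r}$, let the labels in cell $(i,g)$ have mean $\delta_{ig}\omega_{ig}$, where $\delta_{ig}=1/(4\sqrt{\max(1,\Lambda_{ig})})$. The matrix $(\omega_{ig(j)})_{ij}$ lies in $\M_r$ and is optimal at every entry. Clipping $\hat X$ to $[-1,1]$ can only help, and the excess loss at an entry $e$ of cell $(i,g)$ is then $\delta_{ig}(1-\omega_{ig}\hat X_e)$.

Flipping $\omega_{ig}$ changes the law of the sample by Kullback--Leibler divergence at most $3\Lambda_{ig}\delta_{ig}^2\le3/16$, and so by total variation at most $1/2$. For uniformly random $\omega$ this gives $\E[\omega_{ig}\hat X_e]\le1/2$. The average excess error is therefore at least
\[
\frac1{2s}\sum_{i,g}\Lambda_{ig}\delta_{ig}=\frac1{8s}\sum_{i,g}f(\Lambda_{ig},1)\ge\frac{\Psi}{168}.\qedhere
\]
\end{proof}

\section{Weighting by the Marginals}

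A \emph{marginal rule} is any map that assigns a weighting to the marginals $(p_v)$ and the numbers $n,m,r,s$. This includes the standard weighting and the geometric smoothing $w_v\propto p_v^\alpha$ of~\citep{SS10}. It also includes the $\alpha$-smoothed weighting of~\citep{FSSS}, given by $w_i=\alpha p_i+(1-\alpha)/n$ and $w_j=\alpha p_j+(1-\alpha)/m$. In this section we find how close to $\Psi$ such rules can come.

\subsection{Guarantees for marginal weightings}

The second part of the next theorem shows that one can improve on the smoothing of~\citep{FSSS} by mixing the marginals with their truncated square roots $q_v$, in place of the uniform distribution.

\begin{theorem}\label{thm:margup}
Fix any $p$, $r$, $s$ and any distribution of labels.
\begin{enumerate}
\item[(a)] If $w_v\ge\alpha p_v$ for all $v$, where $\alpha\in(0,1]$, then $\E\,\Ex(\hat X[w])\le C\sqrt{\Psi/\alpha}$.
\item[(b)] If $w_v=\frac12(p_v+q_v/\Phi_r)$, then $\E\,\Ex(\hat X[w])\le C\,\Phi_r^{2/3}$. If $p$ is also a product distribution, then $\E\,\Ex(\hat X[w])\le C\,\Phi_r$.
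\end{enumerate}
\end{theorem}

\begin{proof}
In each case we choose a set $T$ and apply Theorem~\ref{thm:rad}.

(a) Let $\mu=\sqrt{\Psi/\alpha}$. Obtain $T$ from $T^*$ by deleting the entries at vertices with $p_v<\mu u_v/K$. These entries have total probability at most $2\mu$. The other vertices have $w_v\ge\alpha\mu u_v/K$. By Lemma~\ref{lem:basic}(c), $B_r(w,T)\le\Psi/(\alpha\mu)+\Psi+2\mu\le4\mu$.

(b) Write $\Phi=\Phi_r$. Since $\Ex\le2$, we may assume $\Phi<1$. Fix $\mu>\Phi$. Keep the vertices with $p_v>0$ and $p_v\ge\mu q_v/\Phi$, and let $T$ be the set of entries joining kept vertices. The other entries have total probability at most $\mu$. A kept vertex has $q_v<p_v$, so
\[
q_v=\frac{rp_v}{sq_v}\ge\frac{r\mu}{s\Phi}.
\]
Using $w_v\ge p_v/2$ and $w_{v'}\ge q_{v'}/(2\Phi)$, we get $V(w,T)\le4s\Phi^2/(r\mu)$. Thus $B_r(w,T)\le2\Phi/\sqrt\mu+\mu$, and we take $\mu=\Phi^{2/3}$.

For a product distribution, the same two bounds on $w$ give $V(w,T)\le4\Phi\sum_{v'\text{ kept}}p_{v'}/q_{v'}\le4s\Phi^2/r$. We then take $\mu=2\Phi$.
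\end{proof}

\subsection{Problems with marginal weightings}

Neither exponent in Theorem~\ref{thm:margup} can be improved. The examples of~\citep{FSSS} exhibit one bad empirical minimizer at one radius. Here we need more, since in practice the radius is tuned. Call $X$ a \emph{$w$-solution} if, for some $R>0$, it minimizes $\hat L$ over $\{\|X\|_w\le R,\ |X|_\infty\le1\}$.

\begin{theorem}\label{thm:marglow}
Fix $r$, and let $\ell(x,y)=|x-y|$. In each case below there is a sequence of problems with $\Psi\to0$, each having an optimal predictor of rank one, on which the stated event has probability tending to one.
\begin{enumerate}
\item[(a)] For the $\alpha$-smoothed weighting $w$ with fixed $\alpha\in(0,1]$, every $w$-solution has $\Ex=\Omega(\Psi^{1/2})$.
\item[(b)] For the weighting $w$ given by any fixed marginal rule, every $w$-solution has $\Ex=\Omega(\Psi^{2/3})$.
\end{enumerate}
The conclusions hold simultaneously for all weightings that lie coordinatewise between $w/2$ and $2w$.
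\end{theorem}

Both constructions force a choice between fitting noise and ignoring signal. They are built from three kinds of entries.
\begin{itemize}
\item A \emph{noise block} $I_0\times J_0$ of size $k\times M$. Here $\lambda_e=1$, and the label is $1$ with probability $1/3$ and $0$ otherwise.
\item \emph{Signal entries} $\{i\}\times J_i$, for $i$ in a set $I_1$ of other rows. The sets $J_i$ have size $h$ and are disjoint from each other and from $J_0$. The labels are $\pm1$, with mean $\delta>0$.
\item Possibly one further column, sampled only in the rows $I_1$, with all labels $0$.
\end{itemize}
All other entries have probability zero. The indicator of $I_1\times\bigcup_{i\in I_1}J_i$ has rank one and is optimal at every sampled entry. So for $|X|_\infty\le1$,
\begin{equation}\label{eq:excess}
\Ex(X)\ge\frac13\sum_{\rm noise}p_e|X_e|+\delta\sum_{\rm signal}p_e(1-X_e).
\end{equation}

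Let $F$ be the set of noise entries observed exactly once, with label $1$. As $k\to\infty$ we have $\E|F|/(kM)\to\exp(-1)/3>1/10$. Replacing one observation changes $|F|$ by at most $2$, and only if the old or the new observation is in the block. By the Efron--Stein inequality, $\mathrm{Var}|F|=O(kM)$. Hence $|F|\ge kM/10$ with probability tending to one. Let $G$ be the largest absolute value of the sum of the labels observed at a signal entry.

\begin{lemma}\label{lem:dilemma}
Let $\omega=\max_{\rm noise}\sqrt{w_iw_j}$, and suppose $\min_{\rm signal}\sqrt{w_iw_j}\ge\rho\,\omega$ for some $\rho>0$. If $|F|\ge kM/10$ and $20G\sqrt h\le\rho\sqrt M$, then every $w$-solution satisfies
\[
\Ex(X)\ge\min\{p({\rm noise})/60,\ \delta\,p({\rm signal})\}.
\]
\end{lemma}

\begin{proof}
The problem is convex and $0$ is strictly feasible. So for some $\tau\ge0$, the solution $X$ minimizes $s\hat L(X)+\tau\|X\|_w$ over $|X|_\infty\le1$. Recall that the trace-norm is at least the sum of the trace-norms of any blocks with disjoint rows and columns, with equality for a block-diagonal matrix.

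Suppose first that $\tau\omega\le\sqrt M/20$. Form $X'$ from $X$ by zeroing the rows $I_0$ and the columns $J_0$, and then placing an empirical median of the labels in each observed noise entry. The new block has rank at most $k$ and weighted Frobenius norm at most $\omega\sqrt{kM}$. Hence $\|X'\|_w\le\|X\|_w+\omega k\sqrt M$. By optimality of $X$,
\[
\sum_{e\in F}(1-X_e)\le s\hat L(X)-s\hat L(X')\le\tau\omega k\sqrt M\le kM/20 .
\]
So $\sum_{e\in F}X_e\ge kM/20$, and~\eqref{eq:excess} gives $\Ex(X)\ge kM/(60s)=p({\rm noise})/60$.

Suppose instead that $\tau\omega>\sqrt M/20$, so that $\tau\rho\omega/\sqrt h>G$. Let $X'$ equal $X$ on the noise block and $0$ elsewhere, and put $D=\sum_{\rm signal}|X_e|$. Then $s\hat L(X')\le s\hat L(X)+GD$. Using the blocks $I_0\times J_0$ and $\{i\}\times J_i$, we get $\|X\|_w\ge\|X'\|_w+\rho\omega D/\sqrt h$. Optimality of $X$ forces $D=0$, and~\eqref{eq:excess} gives $\Ex(X)\ge\delta\,p({\rm signal})$.
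\end{proof}

The following two examples prove the two parts of Theorem~\ref{thm:marglow}. In both, $k\to\infty$.

\medskip\noindent{\bf Example 1.}
Let $k$ be a perfect square, $M=k$, and $n=m=s=k^{5/2}$. The noise block has probability $k^{-1/2}$. A single signal entry carries all the remaining probability, so $h=1$, and we set $\delta=\alpha/(320\sqrt k)$.

The $\alpha$-smoothed weights are at most $k/s$ on the noise block and at least $\alpha/2$ at the signal entry. So $\rho=\alpha s/(8k)$ is valid for all weightings within a factor $2$ of them. Since $\delta s\gg\sqrt s$, we have $G\le2\delta s$ with probability tending to one, and then $20G\le\rho\sqrt M$. Lemma~\ref{lem:dilemma} gives $\Ex=\Omega(k^{-1/2})$. On the other hand, $s\Phi_1=2k^{3/2}+O(\sqrt s)$, so $\Psi=\Theta(k^{-1})$ by Lemma~\ref{lem:basic}(b).

\medskip\noindent{\bf Example 2.}
Let $M=k^3$, $|I_1|=k^2$, $h=k$ and $\delta=1/160$. Signal entries have $\lambda_e=k$, and the further column has $\lambda_e=k^3-k^2$ in each row of $I_1$. Thus $s=k^5+k^4$. (Transpose the example to have $n\ge m$.)

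Each of the $k^2+k$ rows has $\lambda_i=k^3$, and each of the $2k^3$ noise or signal columns has $\lambda_j=k$. So the marginals do not reveal where the noise block is, and the rule returns the same $w$ wherever we put it. Let $I_0$ be the $k$ rows of least weight. Let $J_0$ be the $k^3$ columns of least weight among the $2k^3$. Then $\rho=1/4$ is valid for all weightings within a factor $2$ of $w$.

By Bernstein's inequality and a union bound over the $k^3$ signal entries, $G\le2\delta k$ with probability tending to one. In that case $20G\sqrt h\le k^{3/2}/4=\rho\sqrt M$. Noise and signal each have probability $1/(k+1)$, so Lemma~\ref{lem:dilemma} gives $\Ex=\Omega(k^{-1})$. On the other hand,
\[
s\Phi_1=(k^2+k)k^{3/2}+2k^3\sqrt k+O(\sqrt s),\qquad\text{so}\qquad\Psi=\Theta(k^{-3/2}).
\]

In both examples, with probability tending to one, all nonzero marginals are estimated within a factor $1+o(1)$. So the bounds also cover the empirical versions of the weightings concerned. Example 2 also defeats, all at once, every rule that gives equal weights to equal marginals. In particular, it does not help to choose a smoothing parameter by validation.

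The table below collects the worst-case orders of the excess error at fixed rank. Its last row is the subject of the next section.

\begin{center}
\begin{tabular}{|l|c|}\hline
Weighting & Excess error\\\hline
Standard, or smoothed with fixed $\alpha$ & $\Theta(\Psi^{1/2})$\\\hline
Best marginal rule & $\Theta(\Psi^{2/3})$\\\hline
Tilted, true or empirical & $\Theta(\Psi)$\\\hline
\end{tabular}
\end{center}

\section{Tilting the Weighted Trace-norm}

In Example 2 the noisy rows are observed as often as all the others. What sets them apart is that all their observations fall in rare columns. A row should therefore be penalized more heavily when the columns it meets are rare, and likewise for columns. The numbers $\kappa_e$ that define $\Psi$ do exactly this.

\subsection{Guarantee for a known distribution}

Call $\kappa/K$ the \emph{tilted distribution}, and let $w^*_v=\kappa_v/K$ be its marginals. In Example 2, $w^*$ is larger on the noisy rows than on the others by a factor of order $k$.

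\begin{theorem}\label{thm:tilt}
For any $p$, $r$, $s$ and any distribution of labels, $\E\,\Ex(\hat X[w^*])\le C\,\Psi$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(c), $w^*\ge u/K$, and so $B_r(w^*,T^*)\le B_r(u/K,T^*)\le2\Psi$. Apply Theorem~\ref{thm:rad}.
\end{proof}

Together with Theorem~\ref{thm:lower}, this shows that $\Psi$ is the minimax excess error for the absolute loss, up to universal constants, for every $p$, $r$ and $s$. The max-norm ball of radius $\sqrt r$ contains $\M_r$ and lies in every $\W_r[w]$ (see~\citep{FSS12}). The same proof therefore shows that max-norm constrained minimization also attains order $\Psi$. That constraint imposes all weightings at once; Theorem~\ref{thm:tilt} says that one explicit weighting is enough.

\subsection{Guarantee for the empirically tilted trace-norm}

When $p$ is unknown, replace $\lambda_e$ by the observed count $N_e$ in~\eqref{eq:def}. Denote the resulting quantities by $\hat\theta_v$, $\hat\kappa_e$, $\hat\kappa_v$, $\hat A_v$ and $\hat K$, and set $\hat w_v=\hat\kappa_v/\hat K$. If no entry is repeated, then $\hat\theta_v=\max(1,d_v/r)$, and $\hat\kappa_e$ is given by~\eqref{eq:simple}. In factored form,
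\[
\|X\|_{\hat w}=\inf_{X_{ij}=\langle x_i,x_j\rangle}\ \frac1{2\hat K}\sum_{ij}\hat\kappa_{ij}\big(\|x_i\|^2+\|x_j\|^2\big).
\]
So tilting amounts to giving each observation its own weight decay coefficient.

\begin{theorem}\label{thm:emp}
For any $p$, $r$, $s$ and any distribution of labels,
\[
\E\,\Delta\big(\W_r[\hat w]\cap[-1,1]^{n\times m}\big)\le C\,\Psi,
\qquad\text{and hence}\qquad\E\,\Ex(\hat X[\hat w])\le C\,\Psi .
\]
\end{theorem}

The same sample is used for the weights and for the fit, and no minimum sample size is required. In particular, $\hat w$ need not approximate $w^*$ uniformly: most rows may not have been observed at all. The proof, in Appendix~\ref{app:emp}, shows that $\hat\kappa_v\ge cu_v$ except with probability exponentially small in $u_v$. The entries of $T^*$ at the vertices where this fails then contribute only $O(\Psi)$.

\section{Discussion}

For every sampling distribution, some weighted trace-norm is minimax optimal up to a universal constant, and suitable weights can be read off the sample. No function of the marginals has this property. At fixed rank the marginals determine the order of the optimal error, but they do not determine weights that attain it. Measured against the difficulty of the distribution at hand, the gap between square-root and cube-root rates found in~\citep{FSSS} survives every smoothing of the marginals.

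Our results concern bounded predictions and Lipschitz losses, and the lower bounds use the absolute loss with noisy labels. Faster rates are possible for the squared loss in a well-specified model, and the best weights there may differ. We have not tested tilting on data.

\appendix

\section{Proofs for an arbitrary weighting}\label{app:rad}

We use three standard results~\citep{LT,Ver}.
\begin{itemize}
\item \emph{Sudakov--Fernique.} If centered Gaussian processes satisfy $\E(H_a-H_b)^2\le\E(H'_a-H'_b)^2$ for all $a,b$, then $\E\sup H\le\E\sup H'$.
\item \emph{Grothendieck.} For vectors of norm at most one, $\sum a_{ij}\langle x_i,x_j\rangle\le2\max_{\epsilon_v=\pm1}\sum a_{ij}\epsilon_i\epsilon_j$.
\item \emph{Contraction.} If $\psi_a$ is $L_a$-Lipschitz, then $\E\sup_x\sum_a\sigma_a\psi_a(x_a)\le\E\sup_x\sum_a\sigma_aL_ax_a$.
\end{itemize}
Grothendieck's inequality was used for the max-norm in~\citep{SrSh}, and bounds for the resulting sign problem in terms of row and column norms appear in~\citep{GT}. Comparing a Gaussian matrix with a process driven by variables at the vertices is an idea of van Handel~\citep{vH}. Discarding observations at overloaded vertices is familiar from sparse random graphs~\citep{LLV}.

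\subsection{A Gaussian bound}

\begin{lemma}\label{lem:gauss}
Let $z_v>0$ with $\sum_vz_v\le Z$. Let $\beta_{ij}\ge0$ have all row and column sums at most $1$. Let $g_{ij}$ be independent standard Gaussians, and let $\phi_{ij}$ be as in Theorem~\ref{thm:rad}. Then
\[
\E\sup\Big\{\sum_{ij}g_{ij}\sqrt{\beta_{ij}z_iz_j}\;\phi_{ij}(\langle x_i,x_j\rangle)\ :\ \sum_vz_v\|x_v\|^2\le Z\Big\}\le CZ .
\]
\end{lemma}

\begin{proof}
Put $t_{v,h}=4^hz_v$ for integers $h\ge0$. Given the vectors $x$, let $k_v\ge0$ be the least integer with $\|x_v\|\le2^{k_v}$. Since $4^{k_v}\le1+4\|x_v\|^2$,
\begin{equation}\label{eq:budget}
\textstyle\sum_vt_{v,k_v}\le5Z .
\end{equation}
Below, $k$ ranges over the finitely many vectors of nonnegative integers satisfying~\eqref{eq:budget}, and $h$ over the values their coordinates can take. Define
\[
\chi_{vv'}(h,h')=\ind{\beta_{vv'}\le2^{-h-h'}},\qquad\chi_{ij}=\chi_{ij}(k_i,k_j).
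\]

\emph{Step 1: entries with $\chi_{ij}=0$.} For these we use $|\phi_{ij}|\le1$ and
\[
|g_{ij}|\sqrt{\beta_{ij}z_iz_j}\le\tfrac12(1+\beta_{ij}g_{ij}^2)\sqrt{z_iz_j}
\le\tfrac12\beta_{ij}\Big(\sqrt{t_{i,k_i}t_{j,k_j}}+g_{ij}^2\sqrt{z_iz_j}\Big).
\]
For any $a\ge0$ we have $\sum_{ij}\beta_{ij}\sqrt{a_ia_j}\le\frac12\sum_va_v$. So these entries contribute at most $3Z/2$ to the expected supremum.

\emph{Step 2: reduction to signs.} The remaining sum is $\sum g_{ij}\sqrt{\beta_{ij}z_iz_j}\,\phi_{ij}(\chi_{ij}\langle x_i,x_j\rangle)$. By Sudakov--Fernique, removing the functions $\phi_{ij}$ can only increase its expected supremum. We then apply Grothendieck's inequality to the vectors $2^{-k_v}x_v$. This gives the bound $2\,\E\max_{k,\epsilon}H(k,\epsilon)$, where $\epsilon$ is a vector of signs and
\[
H(k,\epsilon)=\sum_{ij}g_{ij}\epsilon_i\epsilon_j\,b_{ij}(k),\qquad b_{ij}(k)=\chi_{ij}\sqrt{\beta_{ij}t_{i,k_i}t_{j,k_j}} .
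\]

\emph{Step 3: moving the randomness to the vertices.} Define
\[
\mu_{v,h}(k)=\sum_{v'}\beta_{vv'}\chi_{vv'}(h,k_{v'})\,t_{v',k_{v'}},\qquad
m_v(k)=\Big(\sum_{e\ni v}b_e(k)^2\Big)^{1/2}=\sqrt{t_{v,k_v}\mu_{v,k_v}(k)} .
\]
With new independent standard Gaussians $g_{v,h}$, let $H'(k,\epsilon)=\sqrt2\sum_v\epsilon_vg_{v,k_v}m_v(k)$. Take two indexes $(k,\epsilon)$ and $(k',\epsilon')$, and let $D$ be the set of vertices where they differ. The coefficient of $g_{ij}$ in $H$ changes only if $i$ or $j$ is in $D$. Hence
\[
\E\big(H(k,\epsilon)-H(k',\epsilon')\big)^2\le2\sum_{v\in D}\big(m_v(k)^2+m_v(k')^2\big)\le\E\big(H'(k,\epsilon)-H'(k',\epsilon')\big)^2 .
\]
The second inequality holds because, at each $v\in D$, the two terms of $H'$ use either independent Gaussians or the same Gaussian with opposite signs. Define the independent random functions
\[
\psi_{v,h}(\mu)=\big(|g_{v,h}|\sqrt{t_{v,h}\,\mu}-t_{v,h}\big)_+,\qquad\mu\ge0 .
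\]
By Sudakov--Fernique and~\eqref{eq:budget},
\[
\E\max H\le\sqrt2\,\E\max_k\sum_v|g_{v,k_v}|m_v(k)\le\sqrt2\Big(5Z+\E\max_k\sum_{v,h}\psi_{v,h}(\mu_{v,h}(k))\Big).
\]
We bound the mean of the last sum and its fluctuations separately.

\emph{Step 4: the mean.} Fix $k$, and let $\bar\mu_v=\sum_{v'}\beta_{vv'}t_{v',k_{v'}}$. Then $\mu_{v,h}(k)\le\bar\mu_v$ and $\sum_v\bar\mu_v\le5Z$. Since $(a-t)_+\le\min(a,a^4/t^3)$ for $a\ge0$,
\[
\E\,\psi_{v,h}(\mu_{v,h}(k))\le\min\big\{\sqrt{t_{v,h}\bar\mu_v},\ 3\bar\mu_v^2/t_{v,h}\big\}.
\]
Use the first bound when $t_{v,h}\le\bar\mu_v$ and the second otherwise. The two geometric series in $h$ sum to at most $2\bar\mu_v+4\bar\mu_v$. So the mean is at most $30Z$ for every $k$.

\emph{Step 5: the fluctuations.} The function $\psi_{v,h}$ vanishes for $\mu\le t_{v,h}/g_{v,h}^2$, and beyond that point its derivative is at most $g_{v,h}^2/2$. We symmetrize with independent signs $\sigma_{v,h}$ and apply contraction conditionally on the Gaussians. The expected maximum of the centered sum is then at most
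\[
\E\max_k\sum_{v,h}\sigma_{v,h}g_{v,h}^2\,\mu_{v,h}(k)=\E\max_k\sum_{v'}t_{v',k_{v'}}\,\zeta_{v',k_{v'}},
\]
where
\[
\zeta_{v',h'}=\sum_{v,h}\sigma_{v,h}g_{v,h}^2\,\beta_{vv'}\chi_{vv'}(h,h').
\]
By the definition of $\chi$,
\[
\sum_{v,h}\beta_{vv'}^2\chi_{vv'}(h,h')\le\sum_v\beta_{vv'}\sum_{h\ge0}2^{-h-h'}\le2^{1-h'} .
\]
Khintchine's inequality, followed by the triangle inequality in $L^3$, gives $\E\zeta_{v',h'}^6\le C8^{-h'}$. Using $\zeta\le1+\zeta^6$ and~\eqref{eq:budget}, we conclude that
\[
\E\max_k\sum_{v'}t_{v',k_{v'}}\zeta_{v',k_{v'}}\le5Z+C\sum_{v'}z_{v'}\sum_{h'\ge0}4^{h'}8^{-h'}\le CZ.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rad}}

We bound $s$ times the Rademacher complexity. An entry $e\notin T$ contributes at most
\[
\E\Big|\sum_{t:e_t=e}\sigma_t\Big|\le\E\sqrt{N_e}\le\min\{\lambda_e,\sqrt{\lambda_e}\},
\]
which accounts for the second term of $B_r$. It remains to treat the observations in $T$. Write $V=V(w,T)$, which we may assume is positive. For $e=ij\in T$ put $\eta_e=1/(sVw_iw_j)$. Then at every vertex
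\begin{equation}\label{eq:load}
\textstyle\sum_{e\in T,\,e\ni v}\lambda_e\eta_e\le1 .
\end{equation}

We first discard some observations, so that the empirical counterpart of~\eqref{eq:load} holds up to a factor $3$. For an observation $t$ with $e_t\in T$ and an endpoint $v$ of $e_t$, let
\[
Q_{t,v}=\sum_{t':\,e_{t'}\in T,\ e_{t'}\ni v}\eta_{e_{t'}}\ind{\eta_{e_{t'}}\le\eta_{e_t}} .
\]
Discard $t$ if $Q_{t,v}>3$ at either endpoint, and let $N'_e$ count the retained observations of $e$. Looking at the retained observation at $v$ with the largest $\eta$, we see that $\sum_{e\in T,\,e\ni v}N'_e\eta_e\le3$.

Condition on $e_t=e$, and suppose $\eta_e\le1$. The other observations add to $Q_{t,v}$ a sum of independent terms in $[0,\eta_e]$. This sum has mean at most $1$, and hence variance at most $\eta_e$. By Chebyshev's inequality, it exceeds $2$ with probability at most $\eta_e$. So for any value of $\eta_e$, observation $t$ is discarded with conditional probability at most $2\min(1,\eta_e)\le2\sqrt{\eta_e}$. By~\eqref{eq:load}, the expected number of discarded observations is at most
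\[
2\sum_{e\in T}\lambda_e\sqrt{\eta_e}=2\sqrt{sV}\sum_{ij\in T}\lambda_{ij}\eta_{ij}\sqrt{w_iw_j}\le\sqrt{sV}\sum_vw_v\le2\sqrt{sV}.
\]
Each of them contributes at most $1$.

Now condition on the sample. For the retained observations, replace the signs $\sigma_t$ by Gaussians, at the cost of a factor $\sqrt{\pi/2}$. The Gaussians at entry $e$ add up to $\sqrt{N'_e}\,g_e$. We use the factorization~\eqref{eq:factor}, and apply Lemma~\ref{lem:gauss} on the vertices of positive weight with
\[
z_v=\sqrt{3sV}\,w_v,\qquad Z=2\sqrt{3sV},\qquad\beta_e=N'_e\eta_e/3\ \text{ on $T$},\qquad\beta_e=0\ \text{ elsewhere},
\]
and with the functions $x\mapsto\phi_e(\sqrt r\,x)/\sqrt r$. These are admissible because $r\ge1$. Since $\beta_{ij}z_iz_j=N'_{ij}$, the retained observations contribute at most $C\sqrt{rsV}$. Dividing by $s$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:log}}

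We may assume $s\ge rn$, since otherwise the bounds are trivial. Apply Theorem~\ref{thm:rad} with $\phi_e(x)=(\ell(x,Y_e)-\ell(0,Y_e))/(l+b)$. By symmetrization,
\[
\E\Delta(\W_r[w])\le C(l+b)B_r(w,T).
\]
For $w=\tilde p$, let $T$ contain all entries; then $V\le4n$. For $w=p$, let $T$ contain the entries with both marginals at least $\tau$. Then $B_r\le\sqrt{r/(s\tau)}+2n\tau$, and we choose $n\tau=\sqrt[3]{rn/s}$.

It remains to treat $\check p$. Let $\hat p_v$ be the empirical marginals, and call $v$ bad if $\hat p_v<p_v/2$. By Chebyshev's inequality this has probability at most $4/(sp_v)$. Hence $\E\sum_{v\text{ bad}}(p_v+\hat p_v)\le12n/s$. All other vertices have $\check p_v\ge\tilde p_v/2$, so zeroing the bad rows and columns maps $\W_r[\check p]$ into $\W_{4r}[\tilde p]$. Therefore
\[
\E\Delta(\W_r[\check p])\le\E\Delta(\W_{4r}[\tilde p])+12bn/s\le C(l+b)\sqrt{rn/s}.
\]

Finally we shrink the comparator, as in~\citep{FSSS}. Factor $X\in\W_r[\tilde p]$ as in~\eqref{eq:factor}. Then $\|x_v\|^2\le2n$ and $\sum_vp_v\|x_v\|^2\le4$. Consequently $\xi=\frac14\big|\sum_v(\hat p_v-p_v)\|x_v\|^2\big|$ satisfies $\E\xi^2\le n/s$. We have
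\[
\|X\|_{\check p}\le\tfrac{\sqrt r}2\textstyle\sum_v\check p_v\|x_v\|^2\le\sqrt r\,(1+\xi),
\]
so $X/(1+\xi)\in\W_r[\check p]$. Its loss exceeds $L(X)$ by at most $l\xi\sum_ep_e|X_e|\le2l\sqrt r\,\xi$. Taking expectations completes the proof.\qed

\section{Proofs for the empirically tilted trace-norm}\label{app:emp}

\subsection{Proof of Theorem~\ref{thm:emp}}

We use two lemmas, which are proved in the next subsection.

\begin{lemma}\label{lem:K}
$\PP(\hat K>7K)\le4\Psi$.
\end{lemma}

\begin{lemma}\label{lem:tail}
There is a universal $c_1\in(0,1)$ such that $\PP(\hat\kappa_v<c_1u_v)\le3\exp(-c_1u_v)$ for every $v$.
\end{lemma}

Since $\Delta\le2$ always, the event $\hat K>7K$ contributes at most $8\Psi$. Suppose $\hat K\le7K$, and call $v$ bad if $\hat\kappa_v<c_1u_v$. Every other vertex has $\hat w_v\ge(c_1/7)\,u_v/K$.

Let $X\in\W_r[\hat w]$ with $|X|_\infty\le1$. Zeroing its bad rows and columns gives a member of $\W_{r'}[u/K]$, where $r'=49r/c_1^2$. Let $X'$ agree with that matrix on $T^*$, and with $X$ elsewhere. Then $X'$ belongs to the fixed class
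\[
\mathcal X=\W_{r'}[u/K,T^*]\cap[-1,1]^{n\times m}.
\]
By Theorem~\ref{thm:rad} and Lemma~\ref{lem:basic}(c), $\E\Delta(\mathcal X)\le C\Psi$. The matrices $X$ and $X'$ differ only on entries of $T^*$ with a bad endpoint, so
\[
|L(X)-\hat L(X)|\le\Delta(\mathcal X)+\frac1s\sum_{v\text{ bad}}D_v,\qquad D_v=\sum_{e\in T^*,\,e\ni v}(\lambda_e+N_e).
\]
If $v$ meets $T^*$, then $u_v\ge1$ and $\sum_{e\in T^*,\,e\ni v}\lambda_e\le r\theta_v\le u_v^2$. Hence $\E D_v^2\le5u_v^4$. By Cauchy--Schwarz and Lemma~\ref{lem:tail},
\[
\E\big[D_v\ind{v\text{ bad}}\big]\le Cu_v^2\exp(-c_1u_v/2)\le Cu_v .
\]
Since $\sum_vu_v\le2K$, the bad vertices contribute at most $C\Psi$ in expectation.\qed

\subsection{Lemmas for Theorem~\ref{thm:emp}}

Lemma~\ref{lem:basic} applies to the empirical distribution as well, and so holds for the hatted quantities.

\begin{proof}[Proof of Lemma~\ref{lem:K}]
We first show that
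\begin{equation}\label{eq:Ahat}
\hat A_v\le A_v+\textstyle\sum_{e\ni v}f(N_e,\theta_v).
\end{equation}
If $\theta_v=1$, this holds because $f$ is nonincreasing in $\theta$. Otherwise, put $a_e=\min(N_e/\hat\theta_v,1)$, so that $\sum_{e\ni v}a_e\le r$. Then
\[
f(N_e,\hat\theta_v)=\sqrt{N_ea_e}\le\min\big\{\sqrt{N_e},\ N_e/\sqrt{\theta_v}+a_e\sqrt{\theta_v}\big\}\le f(N_e,\theta_v)+a_e\sqrt{\theta_v}.
\]
Summing over $e$ and using $r\sqrt{\theta_v}\le A_v$ gives~\eqref{eq:Ahat}.

The function $f(x,\theta)$ is nondecreasing in $x$, and $f(x,\theta)/x$ is nonincreasing. So $f(N_e,\theta)\le f(\lambda_e,\theta)(1+N_e/\lambda_e)$ whenever $\lambda_e>0$. Summing~\eqref{eq:Ahat} over $v$, we get
\[
\hat K\le\sum_v\hat A_v\le4K+\sum_{t=1}^s\xi(e_t),\qquad\xi(ij)=\frac{f(\lambda_{ij},\theta_i)+f(\lambda_{ij},\theta_j)}{\lambda_{ij}}\in[0,2].
\]
The last sum has independent terms, mean $\sum_vA_v\le2K$, and variance at most $4K$. It exceeds $3K$ with probability at most $4/K$. Finally, $1/K\le K/s$ by Lemma~\ref{lem:basic}(b).
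\end{proof}

\begin{lemma}\label{lem:poisson}
Let $\theta\ge1$, let $N$ be Poisson with mean $\lambda/2$, and let $\mathcal G$ be an independent event with $\PP(\mathcal G^c)\le\exp(-\theta)$. Put $U=\ind{\mathcal G}\min(N,\theta)/\sqrt\theta$. Then, for a universal $c_0>0$,
\[
\E\exp(-U)\le\exp\big(-c_0\min(\lambda,\theta)/\sqrt\theta\big).
\]
\end{lemma}

\begin{proof}
Let $\mu=\min(\lambda,\theta)$ and $a=\E\exp(-\sqrt\theta\,U)$. We have
\[
a\le2\exp(-\theta)+\E\exp(-N)\le3\exp(-0.3\mu).
\]
Also $\sqrt\theta\,U\ge1$ on $\mathcal G\cap\{N\ge1\}$, so
\[
a\le1-(1-\exp(-1))^2(1-\exp(-\mu/2)).
\]
Using the first bound for $\mu\ge8$ and the second for $\mu<8$ gives $a\le\exp(-c_0\mu)$. By Jensen's inequality, $\E\exp(-U)\le a^{1/\sqrt\theta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By symmetry, take $v$ to be a row $i$ that meets $T^*$. Extend the sample to an infinite i.i.d.\ sequence, arriving at the times of a unit-rate Poisson process. Let $N^-_e$ and $N^+_e$ be the counts at times $s/2$ and $2s$. The pairs $(N_e^-,N_e^+)$ are independent across entries. The event
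\[
\mathcal A=\{N^-_e\le N_e\le N^+_e\text{ for all }e\}
\]
fails with probability at most $2\exp(-cs)\le2\exp(-cu_i)$, since $u_i\le K\le s$.

We will construct independent variables $U_j$ of the form in Lemma~\ref{lem:poisson}, whose values of $\min(\lambda,\theta)/\sqrt\theta$ sum to $u_i$, and such that on $\mathcal A$
\begin{equation}\label{eq:dom}
\hat\kappa_i\ge\min\Big\{u_i,\ \tfrac1{\sqrt6}\textstyle\sum_jU_j\Big\}.
\end{equation}
This suffices, because Lemma~\ref{lem:poisson} and Markov's inequality give $\PP(\sum_jU_j\le c_0u_i/2)\le\exp(-c_0u_i/2)$. There are two cases, according to which term attains the maximum in the definition of $u_i$.

\emph{Case 1: $u_i=r\sqrt{\theta_i}$.} For every column $j$ let $U_j=\min(N^-_{ij},\theta_i)/\sqrt{\theta_i}$. By Lemma~\ref{lem:basic}(a), $\sum_j\min(\lambda_{ij},\theta_i)/\sqrt{\theta_i}=u_i$. If $\hat\theta_i>\theta_i$, then $\hat\kappa_i\ge r\hat\theta_i^{1/2}\ge u_i$. Otherwise, on $\mathcal A$ we have $\hat\kappa_i\ge\sum_jf(N_{ij},\theta_i)\ge\sum_jU_j$. This proves~\eqref{eq:dom}.

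\emph{Case 2: $u_i=\sum_{j:\,ij\in T^*}\lambda_{ij}/\sqrt{\theta_j}$.} For each $j$ with $ij\in T^*$, let $H_j=\{i':\lambda_{i'j}>\theta_j\}$ and $r_j=r-|H_j|$. Then $i\notin H_j$, and~\eqref{eq:def} gives
\[
0<\textstyle\sum_{i'\notin H_j}\lambda_{i'j}\le r_j\theta_j .
\]
In particular, the integer $r_j$ is at least $1$. Define
\[
\mathcal G_j=\Big\{\sum_{i'\notin H_j\cup\{i\}}N^+_{i'j}\le5r_j\theta_j\Big\},\qquad
U_j=\ind{\mathcal G_j}\,\frac{\min(N^-_{ij},\theta_j)}{\sqrt{\theta_j}} .
\]
The sum in $\mathcal G_j$ is Poisson with mean at most $2r_j\theta_j$. By Chernoff's bound,
\[
\PP(\mathcal G_j^c)\le\exp\big((2\exp(1)-7)\,r_j\theta_j\big)\le\exp(-\theta_j).
\]
The event $\mathcal G_j$ does not involve row $i$, so it is independent of $N^-_{ij}$. Different $U_j$ involve different columns, so they are independent. Since $\lambda_{ij}\le\theta_j$ on $T^*$, their values of $\min(\lambda,\theta)/\sqrt\theta$ sum to $u_i$.

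On $\mathcal A\cap\mathcal G_j$, the number $\theta=N_{ij}+5\theta_j$ satisfies
\[
\sum_{i'}\min(N_{i'j}/\theta,1)\le|H_j|+\frac{N_{ij}+5r_j\theta_j}{\theta}\le|H_j|+r_j=r .
\]
Hence $\hat\theta_j\le N_{ij}+5\theta_j$. Since $x/\sqrt{x+5\theta_j}$ is increasing in $x$,
\[
\hat\kappa_{ij}\ge f(N_{ij},\hat\theta_j)\ge\frac{N_{ij}}{\sqrt{N_{ij}+5\theta_j}}\ge\frac{\min(N^-_{ij},\theta_j)}{\sqrt{6\theta_j}} .
\]
Summing over $j$ proves~\eqref{eq:dom}.
\end{proof}

\end{document}
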